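# One Test per Bracket: A Short Proof of the VIPO Model Learning Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based offline reinforcement learning (RL) plans inside a model fitted to logged transitions, so its reliability depends on the error of that model. VIPO fits the model by maximum likelihood with a value inconsistency penalty, and its main theorem bounds the resulting total variation error. However, the existing proof leaves the probabilistic work to a maximal inequality for empirical processes. In this paper, we give a short proof whose only external tool is Hoeffding's inequality for coin tosses. Specifically, we attach one set to each bracket, count the samples in that set, and change measure. The argument recovers the exact coefficient of the alignment bias and gives explicit constants. For brackets of the model densities, it also improves the rate from $N^{-1/4}$ to $N^{-1/2}$ and needs no moment condition on the log-likelihood.

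## 1 Introduction

Model-based offline RL estimates the dynamics from a fixed dataset and then optimizes a policy against the estimate (Yu et al., 2020; Kidambi et al., 2020). VIPO (Chen et al., 2025) adds a penalty $\lambda\mathcal L_{\rm vic}$ to the usual negative log-likelihood. The penalty compares two estimates of the behavior policy's value. The main guarantee (Chen et al., 2025, Theorem 4.4) states that, under realizability and with probability at least $1-\delta$, the total variation error of the learned model satisfies

$$
\mathcal E(\theta^{\rm opt})\le
\sqrt{\frac{c_1}{\delta}}\left(\frac{\log\mathcal N_{\mathcal P}(1/N)}{N}\right)^{1/4}
+\sqrt{\frac{2\lambda c_1}{\delta}}\left(\frac{\log\mathcal N_{\mathcal V}(1/N)}{N}\right)^{1/4}
+\sqrt{\frac\lambda2\mathcal L_{\rm vic}(\theta^\star)}. \tag{1}
$$

Here $N$ is the sample size, and $\mathcal N_{\mathcal P}$ and $\mathcal N_{\mathcal V}$ are bracketing numbers for the models and the inconsistency losses.

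The original proof introduces two population risks and invokes a bracketing maximal inequality for each. It then identifies the excess likelihood risk with a Kullback–Leibler (KL) divergence and applies the inequalities of Pinsker and Jensen. The maximal inequality for the penalty can be edited out of that proof. The one for the log-likelihood is essential to it, and controlling an unbounded log-likelihood uniformly is the hard step.

In this paper, we prove Eq. (1) without that step. The argument differs in two respects. First, it never estimates a population risk. It passes directly from the *empirical* log-likelihood ratio to total variation, and the only quantities that must concentrate are binomial counts. Second, it uses nothing about the penalty except its sign. The dependence of the penalty on the data therefore needs no treatment, and the middle term of Eq. (1) disappears.

The source admits two readings of $\mathcal N_{\mathcal P}$. Its main text brackets the model class without naming a norm, while its appendix brackets the log-losses in $L_2$. We prove the bound under both, in Theorems 4.3 and 4.4. Two conventions are needed: $\mathcal N_{\mathcal P}$ is counted as at least $2$, and under the second reading $c_1$ depends on the size of the losses. Section 5 shows that Eq. (1) is false if either convention is dropped.

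## 2 Related Work

**Likelihood bounds.** The usual analysis of maximum likelihood applies Markov's inequality to the square root of a likelihood ratio (Barron & Cover, 1991; Wong & Shen, 1995; Brinda & Klusowski, 2018). It is widely used in RL (Agarwal et al., 2020; Uehara & Sun, 2021; Liu et al., 2022). Replacing a model by the upper end of its bracket, as we do, is standard in this literature. However, the square-root argument gives the bias $\sqrt{\lambda\mathcal L_{\rm vic}(\theta^\star)}$, which misses Eq. (1) by a factor of $\sqrt2$.

The closest result is Zhang (2006, Theorem 2.1), which permits other powers of the ratio. Combining it with Gilardoni's (2006) Pinsker inequality for Rényi divergences, and tuning the power, also yields Proposition 4.1 below. We therefore claim no priority for that inequality. Our proof of it needs neither the divergence inequality nor the tuning.

**Testing arguments.** Bounding a likelihood ratio on the acceptance region of a test goes back at least to Schwartz (1965); see also Le Cam (1973) for the use of tests in estimation. The set we test is the Scheffé set (Devroye & Lugosi, 2001). It is also known that Hoeffding's lemma implies Pinsker's inequality (Boucheron et al., 2013). In this work, we combine these classical ideas into a direct proof of Eq. (1).

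## 3 Preliminaries

### 3.1 Offline Reinforcement Learning

Consider a Markov decision process with bounded rewards, discount $\gamma\in[0,1)$, initial distribution $\rho_0$, and joint reward and transition kernel $P^\star(s',r\mid s,a)$. Let $d_\mu$ be the normalized discounted occupancy measure of a behavior policy $\mu$. The dataset consists of $N$ i.i.d. points $Z_i=(s_i,a_i,r_i,s_i')$, with $(s_i,a_i)\sim d_\mu$ and $(r_i,s_i')\sim P^\star(\cdot\mid s_i,a_i)$. We write $\mathbb P$ for the law of one point.

### 3.2 Model-based Offline RL with VIPO

The models $\mathcal P=\{P_\theta\}_{\theta\in\Theta}$ are conditional densities with respect to a $\sigma$-finite measure $\nu$. Let $V_d^\mu$ be the fixed point of the empirical Bellman operator of the dataset, and let $V^\mu_{m,\theta}$ be the value of $\mu$ in the model $P_\theta$. VIPO returns a minimizer $\theta^{\rm opt}$ of $\mathcal L_{\rm aug}=\mathcal L_{\rm ori}+\lambda\mathcal L_{\rm vic}$, where $\lambda>0$ and

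$$
\mathcal L_{\rm ori}(\theta)=-\frac1N\sum_{i=1}^N\log P_\theta(s_i',r_i\mid s_i,a_i),
\qquad
\mathcal L_{\rm vic}(\theta)=\mathbb E_{s\sim\rho_0}\big[(V_d^\mu(s)-V_{m,\theta}^\mu(s))^2\big].
$$

We regard $p_\theta(z)=P_\theta(s',r\mid s,a)$ as a probability density with respect to $d_\mu\otimes\nu$. Unlabelled integrals and densities refer to this measure, and $p$ denotes the density of $\mathbb P$. With $v_+=\max\{v,0\}$ and ${\rm TV}(p,q)=\int(p-q)_+$, the model learning error is

$$
\mathcal E(\theta):=\mathbb E_{d_\mu}\big[{\rm TV}\big(P_\theta(\cdot\mid s,a),P^\star(\cdot\mid s,a)\big)\big]={\rm TV}(p,p_\theta).
$$

### 3.3 General Function Approximation

A bracket $[l,u]$ is the set of functions lying pointwise between $l$ and $u$. The number $\mathcal N_{\mathcal P}(1/N)$ is the size of a smallest cover by brackets of one of the following kinds.

- **Model brackets** cover $\{p_\theta\}$ and satisfy $\int(u-l)\le1/N$.
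- **Loss brackets** cover $\{\log p_\theta\}$, have endpoints in $L_2(\mathbb P)$, and satisfy $\|u-l\|_{L_2(\mathbb P)}\le1/N$ (van der Vaart & Wellner, 1996).

In either case we set $M=\max\{2,\mathcal N_{\mathcal P}(1/N)\}$. We assume $M<\infty$, since otherwise there is nothing to prove.

We use one published result (Hoeffding, 1963, Theorem 1). If $X$ is the average of $N$ i.i.d. Bernoulli variables of mean $b$, then for $x\ge0$,

$$
\Pr(X\ge b+x)\le e^{-2Nx^2},\qquad \Pr(X\le b-x)\le e^{-2Nx^2}. \tag{2}
$$

## 4 Our Method

### 4.1 Testing a Single Model

For a probability density $q$, define the empirical log-likelihood ratio

$$
\Delta(q)=\frac1N\sum_{i=1}^N\log\frac{p(Z_i)}{q(Z_i)},
$$

which almost surely lies in $(-\infty,\infty]$. We first show that Pinsker's inequality survives, up to an additive term, when the KL divergence is replaced by $\Delta(q)$.

> **Proposition 4.1.** Fix a probability density $q$ and $x>0$. With probability at least $1-2e^{-2Nx^2}$,
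> $$
> {\rm TV}(p,q)\le 2x+\sqrt{\Delta(q)_+/2}. \tag{3}
> $$

The proof, one paragraph in Appendix B, counts the samples in $\{p>q\}$.

### 4.2 Theoretical Foundation

**Assumption 4.2 (Realizability).** Some $\theta^\star\in\Theta$ satisfies $P_{\theta^\star}=P^\star$.

> **Theorem 4.3 (Model learning error).** Let Assumption 4.2 hold, let $M$ count model brackets, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every minimizer of $\mathcal L_{\rm aug}$ satisfies
> $$
> \mathcal E(\theta^{\rm opt})\le
> \underbrace{4\sqrt{\frac{\log(2M/\delta)}{N}}}_{\text{Testing error}}
> +\underbrace{\sqrt{\frac\lambda2\mathcal L_{\rm vic}(\theta^\star)}}_{\text{Alignment bias}}. \tag{4}
> $$
> On the same event, with $c_1=6$,
> $$
> \mathcal E(\theta^{\rm opt})\le\sqrt{\frac{c_1}\delta}\left(\frac{\log M}{N}\right)^{1/4}+\sqrt{\frac\lambda2\mathcal L_{\rm vic}(\theta^\star)}. \tag{5}
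> $$

Eq. (5) implies Eq. (1), because the omitted middle term is nonnegative. The theorem follows by applying Proposition 4.1 to one density per bracket. The factor $1/2$ in the alignment bias comes from the $2$ in Hoeffding's exponent.

The same proposition handles loss brackets. A finite cover by such brackets automatically provides an *envelope*: a function $F\in L_2(\mathbb P)$ with $|\log(p_\theta/p)|\le F$ on $\{p>0\}$ for all $\theta$. For example, twice the pointwise maximum of the absolute values of the endpoints will do. For a fixed model class, one envelope serves for every $N$.

> **Theorem 4.4 (Loss brackets).** Let Assumption 4.2 hold, let $M$ count loss brackets, and let $B=\|F\|_{L_2(\mathbb P)}$ for an envelope $F$. For every $\delta\in(0,1)$, Eq. (5) holds for all minimizers with probability at least $1-\delta$, with $c_1=12+10B$.

**Remark.** Both proofs work for any nonnegative penalty, however it depends on the data. They also apply to any $\theta$ with $\mathcal L_{\rm aug}(\theta)\le\mathcal L_{\rm aug}(\theta^\star)$, so exact minimization is unnecessary.

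### 4.3 Model Gradient Theorem

For completeness, we record the other theorem of Chen et al. (2025, Theorem 4.5), which plays no part in the error bound. Their derivation unrolls a recursion, following Rigter et al. (2022). It also follows from the identity behind the simulation lemma (Kearns & Singh, 2002).

Write $V_\theta=V^\mu_{m,\theta}$. Let $K_\theta$ be the state transition operator under $\mu$ and $P_\theta$, and let $D_\theta=\sum_{t\ge0}\gamma^tK_\theta^t$. The kernel of $D_\theta$ is the source's $d^\mu_\theta$. To justify differentiation, we take $\Theta\subseteq\mathbb R^d$ open and $\theta\mapsto p_\theta$ differentiable into the space with norm $\|f\|_*=\sup_{s,a}\int(1+|r|)|f|\,d\nu$. For finite state, action and reward sets, this is ordinary differentiability.

> **Theorem 4.5 (Model gradient).** Let $\psi_\theta(s)=\mathbb E_{a\sim\mu,(r,s')\sim P_\theta}[(r+\gamma V_\theta(s'))\nabla_\theta\log P_\theta(s',r\mid s,a)]$. Wherever $\mathcal L_{\rm ori}$ is differentiable,
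> $$
> \nabla\mathcal L_{\rm aug}(\theta)=\nabla\mathcal L_{\rm ori}(\theta)-2\lambda\,\mathbb E_{s\sim\rho_0}\big[(V_d^\mu(s)-V_\theta(s))\,(D_\theta\psi_\theta)(s)\big].
> $$

## 5 Revisiting the Constants

In this section, we show that neither of our conventions can be removed from Eq. (1).

> **Proposition 5.1.**
> (i) If $\mathcal N_{\mathcal P}(1/N)=1$ is allowed, Eq. (1) can fail for every $c_1$, with either kind of bracket.
> (ii) With loss brackets, no single $c_1$ makes Eq. (1) true for all model classes, even those with $\mathcal N_{\mathcal P}(1/N)\ge2$.

Part (ii) uses the familiar way in which maximum likelihood fails: a model places a spike on one observation (compare Kiefer & Wolfowitz, 1956). It shows that the constant in the source's $L_2$ maximal inequality cannot be absolute unless the losses are normalized. With model brackets, Theorem 4.3 does give an absolute constant.

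## 6 Conclusion

This paper derives the VIPO model learning error bound from one binomial test per bracket. The proof uses no maximal inequality, population risk or divergence inequality. It keeps the stated alignment bias and removes the complexity of the value class from the bound.

# Appendix

## A Proof of the Theorems

**Proof of Theorem 4.3.** As in the source, we begin by comparing $\theta^{\rm opt}$ with $\theta^\star$. Since $\mathcal L_{\rm vic}\ge0$,

$$
\Delta(p_{\theta^{\rm opt}})=\mathcal L_{\rm ori}(\theta^{\rm opt})-\mathcal L_{\rm ori}(\theta^\star)\le\lambda\mathcal L_{\rm vic}(\theta^\star). \tag{6}
$$

Take a cover by at most $M$ model brackets $[l_j,u_j]$, each containing a model, and put $q_j=u_j/\int u_j$. If $p_\theta\in[l_j,u_j]$, then $\int(u_j-p_\theta)\le1/N$, so $1\le\int u_j\le1+1/N$. Hence $p_\theta\le e^{1/N}q_j$ and $q_j\le u_j$. These give, respectively,

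$$
\Delta(q_j)\le\Delta(p_\theta)+\frac1N,\qquad {\rm TV}(q_j,p_\theta)=\int(q_j-p_\theta)_+\le\frac1N. \tag{7}
$$

Apply Proposition 4.1 to each $q_j$ with $x=\sqrt{\ell/(2N)}$, where $\ell=\log(2M/\delta)>1$. By a union bound, Eq. (3) holds for all $j$ with probability at least $1-\delta$. On this event, choose a bracket containing $p_{\theta^{\rm opt}}$. The triangle inequality and Eqs. (6) and (7) yield

$$
\mathcal E(\theta^{\rm opt})\le\frac1N+\sqrt{\frac{2\ell}N}+\sqrt{\frac1{2N}+\frac\lambda2\mathcal L_{\rm vic}(\theta^\star)}
\le4\sqrt{\frac\ell N}+\sqrt{\frac\lambda2\mathcal L_{\rm vic}(\theta^\star)},
$$

because $1+\sqrt2+1/\sqrt2<4$. This is Eq. (4).

To obtain Eq. (5), let $\kappa=\delta^{-1}\sqrt{(\log M)/N}$. From $M\ge2$ and $\log(1/\delta)\le1/\delta-1$ we get $\ell\le2(\log M)/\delta$, so $4\sqrt{\ell/N}\le6\kappa$. Since $\mathcal E\le1$, we may replace $6\kappa$ by $\min\{1,6\kappa\}\le\sqrt{6\kappa}$. ∎

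**Proof of Theorem 4.4.** Eq. (6) is unchanged, so we only need a substitute for Eq. (7). Choose a model $q_j$ whose logarithm lies in the $j$-th loss bracket, and let $w_j=u_j-l_j$. Whenever $\log p_\theta\in[l_j,u_j]$,

$$
|\log p_\theta-\log q_j|\le\min\{w_j,2F\}\quad\text{on }\{p>0\}. \tag{8}
$$

We have ${\rm TV}(p,q)=\mathbb E_{\mathbb P}(1-q/p)_+$, and $v\mapsto(1-e^v)_+$ is $1$-Lipschitz. Therefore

$$
\mathcal E(\theta)\le{\rm TV}(p,q_j)+\mathbb E_{\mathbb P}w_j\le{\rm TV}(p,q_j)+1/N. \tag{9}
$$

Keep $\kappa$ as above, and now put $\ell=\log(6M/\delta)$, so that $2<\ell\le4(\log M)/\delta$. Let $n_j$ be the number of samples with $w_j(Z_i)>N^{-1/2}$. By Markov's inequality for $w_j^2$, each sample is counted with probability at most $1/N$. Thus $\mathbb Ee^{n_j}\le(1+(e-1)/N)^N\le e^2$.

The following three statements hold together with probability at least $1-\delta$.

- Eq. (3) holds for every $q_j$ with $x=\sqrt{\ell/(2N)}$. This fails with probability at most $2Me^{-\ell}=\delta/3$.
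- $n_j\le2\ell$ for every $j$. By Markov's inequality, this fails with probability at most $Me^{2-2\ell}\le\delta/6$.
- $\sum_iF(Z_i)^2\le3NB^2/\delta$. By Markov's inequality, this fails with probability at most $\delta/3$.

In Eq. (8), use the bound $2F$ on the $n_j$ counted samples and $w_j$ on the rest. By Cauchy–Schwarz,

$$
\Delta(q_j)-\Delta(p_\theta)\le\frac1{\sqrt N}+\frac2N\sqrt{n_j\sum_iF(Z_i)^2}
\le\frac1{\sqrt N}+2B\sqrt{\frac{6\ell}{\delta N}}\le(2+10B)\kappa. \tag{10}
$$

Since $1/N+2x\le5\kappa$, Eqs. (3), (6), (9) and (10) give

$$
\mathcal E(\theta^{\rm opt})\le5\kappa+\sqrt{(1+5B)\kappa}+\sqrt{\frac\lambda2\mathcal L_{\rm vic}(\theta^\star)}.
$$

As before, we may replace $5\kappa$ by $\sqrt{5\kappa}$. The claim follows from $(\sqrt5+\sqrt{1+5B})^2\le12+10B$. ∎

**Proof of Theorem 4.5.** Let $\mathcal T_\theta$ be the Bellman operator of $\mu$ in $P_\theta$. Subtracting the two fixed point equations and applying $D_\theta=(I-\gamma K_\theta)^{-1}$ gives

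$$
V_{\theta+h}-V_\theta=D_\theta(\mathcal T_{\theta+h}-\mathcal T_\theta)V_{\theta+h}.
$$

Since $\|V_{\theta+h}\|_\infty\le\|p_{\theta+h}\|_*/(1-\gamma)$, the right side is $O(|h|)$ in supremum norm. Replacing $V_{\theta+h}$ by $V_\theta$ on that side therefore costs $O(|h|^2)$.

Differentiability gives $(\mathcal T_{\theta+h}-\mathcal T_\theta)V_\theta=h\cdot\psi_\theta+o(|h|)$. Here we used $\nabla p_\theta=p_\theta\nabla\log p_\theta$, noting that nonnegativity forces $\nabla p_\theta=0$ almost everywhere on $\{p_\theta=0\}$. Thus $\nabla V_\theta=D_\theta\psi_\theta$ in supremum norm. As $V_d^\mu$ is bounded, the chain rule finishes the proof. ∎

## B Proof of Propositions

**Proof of Proposition 4.1.** Let $t={\rm TV}(p,q)$. We may assume $t>2x$, since otherwise Eq. (3) always holds. Let $\mathbb Q$ have density $q$, and let $A=\{p>q\}$, so that $\mathbb P(A)-\mathbb Q(A)=t$. Let $T$ be the event that the fraction of samples in $A$ is at least $\mathbb P(A)-x=\mathbb Q(A)+(t-x)$. By Eq. (2),

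$$
\mathbb P^N(T^c)\le e^{-2Nx^2},\qquad\mathbb Q^N(T)\le e^{-2N(t-x)^2}.
$$

On the event $G$ that Eq. (3) fails, $\Delta(q)<2(t-2x)^2$, and hence $\prod_ip(Z_i)\le e^{2N(t-2x)^2}\prod_iq(Z_i)$. Integrating this inequality over $G\cap T$ gives

$$
\mathbb P^N(G)\le\mathbb P^N(T^c)+e^{2N(t-2x)^2}\,\mathbb Q^N(T)\le2e^{-2Nx^2},
$$

because $(t-x)^2\ge(t-2x)^2+x^2$. ∎

**Proof of Proposition 5.1.** In both examples there is one action, all rewards are zero, and the next state is independent of the current one. All value functions vanish, so $\mathcal L_{\rm vic}\equiv0$ and $\mathcal N_{\mathcal V}=1$. Only the first term of Eq. (1) remains.

(i) Take $N=1$, two states, the true model $(1/2,1/2)$, and one other model $(3/4,1/4)$. A single bracket of either kind contains both, so the right side of Eq. (1) is zero. With probability $1/2$ the wrong model is selected, and its error is $1/4$. Thus Eq. (1) fails for $\delta<1/2$.

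(ii) Let $N\ge16$ be a power of two, and take $n=2^N$ states. Let $P^\star$ be uniform, and for each state $y$ add the model

$$
P_y(s')=\frac1{2n}+\frac12\mathbf 1\{s'=y\}.
$$

For $y=s_1'$, the likelihood ratio of $P_y$ to $P^\star$ is at least $(n+1)2^{-N}>1$. Every minimizer is therefore some $P_y$, with error $(1-1/n)/2\ge1/4$.

Split the states into $N^4$ blocks of equal size. For a block $C$, all $\log P_y$ with $y\in C$ lie in the bracket

$$
\big[-\log(2n),\ -\log(2n)+\log(n+1)\mathbf 1\{s'\in C\}\big].
$$

Its $L_2(\mathbb P)$ width is $N^{-2}\log(n+1)\le1/N$. Hence $\mathcal N_{\mathcal P}(1/N)\le N^4+1$. Also $\mathcal N_{\mathcal P}(1/N)\ge2$, because $|\log P_y-\log P^\star|\ge\log2$ everywhere. For fixed $c_1$ and $\delta$, the right side of Eq. (1) tends to zero as $N\to\infty$, while the error is always at least $1/4$. ∎

## C Limitation

Like the original theorem, these results assume i.i.d. transitions and realizability. They bound how much error the penalty can add, and do not show that it improves on plain maximum likelihood. The $N^{-1/2}$ rate is proved for model brackets only. For loss brackets we recover the original $N^{-1/4}$ rate.
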